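# One Routing for All Concave Costs: Buy-at-Bulk Network Design on Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *uniform multicommodity buy-at-bulk* problem. The input is an undirected graph with edge lengths $c_e$ and a list of weighted demands. A demand is a pair of vertices, a multicast group, or any set of pairs, and it must be given an edge set that connects it. An edge with load $x$ costs $c_e f(x)$, where $f$ is concave and nondecreasing and $f(0)=0$. The best published approximation ratio is logarithmic, even for planar graphs.

We give an expected polynomial-time algorithm that, on planar graphs, finds a single routing within a constant factor of optimal for every such $f$ at once. The factor is $O(\log h/\log\log h)$ on $K_h$-minor-free graphs and $O(\lambda/\log\lambda)$ on graphs of doubling dimension $\lambda$. For a routing that must serve all $f$, both bounds are tight. In fact, every graph with a $K_h$ minor has lengths and demands that force a factor $\Omega(\log h/\log\log h)$.

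These results follow from a theorem about arbitrary edge-weighted graphs. Up to an absolute constant, the best factor that one routing can guarantee for all $f$ equals the best trade-off between network length and average path length for pairs at a single distance scale. This theorem is existential in general, and is algorithmic whenever the single-scale problem can be solved efficiently. We also show that, unless P = NP, there is no polynomial-time approximation scheme, even for one cable type and treewidth 2.

**Keywords :** Approximation algorithms, Buy-at-bulk, Rent-or-buy, Minor-free graphs, Light spanners.

## 1 Introduction

Capacity in a network is usually cheaper in large quantities. A designer therefore wants different streams of traffic to share edges, but sharing requires detours. The *buy-at-bulk* problem asks for the best compromise.

An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices and edge lengths $c_e$, and of $m$ demands. Demand $i$ has a weight $w_i>0$ and a set $P_i$ of vertex pairs. A *routing* chooses for each $i$ an edge set $E_i$ that connects every pair in $P_i$. The *load* of an edge is $x_e=\sum_{i:e\in E_i}w_i$. A *cost function* is a concave nondecreasing function $f$ on $[0,\infty)$ with $f(0)=0$, and the cost of the routing is
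$$\sum_{e\in E}c_e f(x_e).$$
In the classical problem each $P_i$ is one source-sink pair. Larger sets describe multicast traffic, such as the updates to replicated data in [22].

A routing is *simultaneously $\alpha$-approximate* if, for every cost function, its cost is at most $\alpha$ times the optimum for that function. For a graph $G$ with given lengths, let $\rho(G)$ be the least $\alpha$ such that every instance on $G$ has such a routing.

**The Rent-or-Buy Problem.** When $f(x)=\min(x,M)$, an edge is either rented by each demand that uses it or bought for $M$ per unit length. With a single sink this is a special case of connected facility location, for which Swamy and Kumar [29] gave primal-dual algorithms. Their solutions have two layers: traffic travels to hubs, and a bought tree joins the hubs. Constant factors for many source-sink pairs and for general sets $P_i$ are due to Kumar, Gupta and Roughgarden [23] and to Gupta and Kumar [18], respectively. Swamy and Kumar asked whether rent-or-buy techniques can handle many pairs and many cable types together.

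**Previous Work.** Buy-at-bulk was introduced by Salman et al. [27]. Tree embeddings give an $O(\log n)$-approximation [4, 10]. Gholami and Hajiaghayi [13] recently obtained a ratio logarithmic in the number of pairs, even when edges have different cost functions. Andrews [3] ruled out a ratio of $O(\log^{1/4-\epsilon}n)$ on general graphs unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. A constant factor for all $f$ therefore needs a restriction on the demands or on the graph.

For a single sink, Guha, Meyerson and Munagala [16] gave a constant factor. Goel and Estrin [14] introduced simultaneous approximation, and Goel and Post [15] showed that one tree is within a constant factor for all $f$.

Restricting the graph has helped less. Tree embeddings lose $\Omega(\log n)$ even on series-parallel graphs [19]. Oblivious routings give $O(\log^2 n)$ in general [17] and $O(\log n)$ on planar graphs [28]. For pairs and one cable type, light spanners can be used [25], and these give a constant factor on planar graphs [21]. For general $f$ we know of no published sublogarithmic ratio on planar graphs.

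**Our Results.** We answer the question of Swamy and Kumar with a constant factor for every graph class that excludes a minor, using a routing that does not depend on $f$.

1. On $K_h$-minor-free graphs, a simultaneously $O(\log h/\log\log h)$-approximate routing can be found in expected polynomial time. For doubling dimension $\lambda$ the factor is $O(\lambda/\log\lambda)$ (Theorem 4.3).
2. If the largest clique minor of a graph is $K_h$, then the supremum of $\rho$ over all choices of lengths is $\Theta(\log h/\log\log h)$ (Theorem 4.4).
3. For every graph with given lengths, $\rho(G)=\Theta(\sigma(G))$. Here $\sigma(G)$, defined in Section 2, involves only pairs, one distance scale and the two extreme cost functions (Theorem 3.8).
4. The problem is APX-hard on graphs of treewidth 2, with unit pair demands and one fixed cable type (Theorem 5.1).

The constants are absolute but large, and we do not optimize them. The lower bounds in items 2 and 3 concern simultaneous approximation. For a single given $f$, a better dependence on $h$ may be possible.

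**Our Techniques.** We apply the two-layer structure of connected facility location repeatedly, for increasing values of $M$. Each application replaces the demands by demands between hubs, together with *links* that lead to the hubs. For each layer we bound both the total length of its links and the length of a forest that connects them. The first bound increases geometrically from layer to layer and the second decreases geometrically. It therefore suffices to route each layer on a network that is light and has short paths.

The links of one layer may have very different lengths, and paying for the forest once per distance scale would lose a logarithmic factor. We avoid this by maintaining a tree that stays near all the terminals. Whenever the network fails to serve a nearby pair, either the pair is close to a marked point of the tree, or the tree can be shortened. Every mark is paid for by shortening the tree, apart from one per scale. Only the marked points need further work.

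**Previous Work on These Techniques.** Lemma 3.4 is a variant of the prize-collecting clustering theorem of Bateni, Hajiaghayi and Marx [5]. For pairs, the passage from rent-or-buy to a two-layer solution goes back to [23]. Our choice of the values of $M$ follows [15, 16]. Charging all distance scales to one spanning tree is central to work on light spanners [6, 7], and Le and Solomon [24] reduce lightness to a single-scale sparsity condition. Section 3.1 gives a short reduction of this kind for average path length. Section 4 combines spanners from random partitions [12], repeated removal of padded points [26], and shallow-light trees [20].

## 2 A Rent-or-Buy Relaxation

All input numbers are rational. We assume that $G$ is connected, that lengths are positive (edges of length zero can be contracted), and that some pair has distinct ends. We write $d$ for distance in $G$, $d_H$ for distance in $H$, and $c(H)$ for total length. Edge sets are regarded as graphs on $V$, so isolated vertices count as components. Let $w_{\min}=\min_i w_i$ and $W=\sum_i w_i$.

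A *rent-or-buy solution* for an instance $I$ consists of edge sets $B,R_1,\dots,R_m$ such that $B\cup R_i$ connects all pairs of $P_i$. Its cost at $M$ is
$$M\,c(B)+\sum_i w_i\,c(R_i).$$
Let $g_I(M)$ be the minimum of this cost. We write $g$ for the function of the input instance.

**Lemma 2.1** *A routing is simultaneously $\alpha$-approximate if $\sum_e c_e\min(x_e,M)\le\alpha\,g(M)$ for all $M\in[w_{\min},W]$.*

**Proof :** The possible nonzero loads form a finite set $\Lambda\subseteq[w_{\min},W]$. On $\Lambda\cup\{0\}$, any cost function can be written as $\sum_{M\in\Lambda}a_M\min(x,M)$ with $a_M\ge0$. If $x^*$ is the load vector of any routing, then $\sum_e c_e\min(x^*_e,M)\ge g(M)$, since we can buy the edges with load above $M$ and rent the others. Multiply by $a_M$ and sum. ■

We use the following result, also known as a constant-factor approximation for stochastic Steiner forest.

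**Theorem 2.2 (Gupta and Kumar [18])** *For unit weights, arbitrary sets $P_i$ and integer $M$, a rent-or-buy solution of cost $O(g_I(M))$ can be found in polynomial time.*

General weights reduce to this case in three steps.

- Lower each weight above $M$ to $M$, and afterwards buy whatever those demands rent.
- Let each demand of weight below $M/m$ rent its own 2-approximate Steiner forest [1]. These demands have total weight below $M$, so this costs at most $2g_I(M)$.
- Round the other weights up to multiples of $M/m$ and split each demand into at most $m$ equal copies. Afterwards keep the cheapest rented set among its copies.

Let $b\ge2$ be the resulting constant factor.

A *local instance* consists of a radius $r>0$, a set $N\subseteq V$, and a list of weighted pairs from $N$, each at distance at most $r$. A subgraph $H$ of $G$ has *quality* $\sigma\ge1$ for this instance if
$$c(H)\le\sigma r|N|\qquad\text{and}\qquad\sum_{uv}w_{uv}\,d_H(u,v)\le\sigma r\sum_{uv}w_{uv}.$$
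Let $\sigma(G)$ be the least $\sigma\ge1$ such that every local instance on $G$ has a subgraph of quality $\sigma$. A *local router of quality $\sigma$* is a procedure that returns such a subgraph for every local instance.

**Lemma 2.3** $\sigma(G)\le\rho(G)$.

**Proof :** Regard each pair of a local instance as a demand. For the cost function equal to 1 on all positive loads, the optimum is at most $r|N|$: take a spanning forest of the graph of pairs and replace its edges by shortest paths. For $f(x)=x$, the optimum is at most $r\sum w_{uv}$. So the edges used by a simultaneously $\alpha$-approximate routing form a subgraph of quality $\alpha$. ■

## 3 A Simultaneous Approximation Algorithm

We now prove the converse of Lemma 2.3, up to an absolute constant. Throughout this section we are given a local router of quality $\sigma$.

### 3.1 The Two Extreme Cost Functions

Suppose we are given an edge set $Z$ and a list of weighted pairs, called *links*. The two ends of each link are distinct and lie in one component of $Z$. We want a network of length $O(\sigma)c(Z)$ that increases the total weighted length of the links by a factor $O(\sigma)$.

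We treat the components of $Z$ separately. Let $T$ be a spanning tree of one component, with vertex set $U$ and $|U|\ge2$. The *scale* of two distinct vertices $u,v$ is the integer power $r$ of 8 with $r/8<d(u,v)\le r$.

#### Algorithm Description

We maintain a graph $H$ on $U$, initially $T$. An edge $uv$ added to $H$ has length $d(u,v)$. We also maintain a rooted tree $S$, called the *skeleton*, which is initially $T$ with an arbitrary root.

Edges of $H$ and $S$ are treated as continuous segments. Each segment of $S$ is mapped onto a walk of the same length in $H$. This defines a map $\iota:S\to H$ that does not increase distances. Each $u\in U$ has an *anchor* $a(u)\in S$, initially $u$ itself. The *offset* of $u$ is $d_H(u,\iota(a(u)))$.

**Phase 1.** Run one round for each power $r$ of 8, from the smallest scale of a pair in $U$ up to the largest. A round has three steps.

1. *Trim.* Delete from $S$ every point, other than the root, that has no descendant at distance at least $r$. Move each deleted anchor to its nearest surviving ancestor. Erase all old marks. Mark the root and every point whose degree is not 2.

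2. *Exchange.* Call $u\in U$ *settled* if $d_H(u,\iota(p))\le22r$ for some marked point $p$. While there are $u,v\in U$ such that $u$ is not settled, $d(u,v)\le r$ and $d_H(u,v)>22r$, do the following.
   - Let $x=a(u)$ and $y=a(v)$. Let $z$ be the point at distance $12r$ from $x$ on the $x$–$y$ path of $S$.
   - Add the edge $uv$ to $H$.
   - Delete the open segment $(x,z)$ from $S$. Join $x$ to $y$ by a new segment, mapped onto a shortest $\iota(x)$–$u$ path in $H$, followed by $uv$ and a shortest $v$–$\iota(y)$ path in $H$.
   - Mark $x$, $y$ and $z$. Move each anchor in $(x,z)$ to the nearer end of that segment.

3. *Record.* For each marked point $p$, put into a set $N_r$ one vertex of $U$ within $H$-distance $22r$ of $\iota(p)$, if there is one.

**Phase 2.** For each $r$, take the links of scale $r$ whose ends are at $H$-distance more than $22r$. Move both ends of each such link to their nearest vertices of $N_r$ in $H$. Give the resulting weighted pairs to the local router, with vertex set $N_r$ and radius $89r$. Output the union of the returned subgraphs and $H$, with each added edge of $H$ replaced by a shortest path of $G$.

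#### Analysis

**Lemma 3.1** *At the start of round $r$ all offsets are at most $r$. Throughout Step 2:*

*(i) $S$ is a tree, in which the root and all points of degree other than 2 are marked;*

*(ii) each vertex has offset at most $2r$, or has a marked anchor and offset at most $8r$.*

*Each exchange is well defined and shortens $S$ by at least $r$.*

**Proof :** Offsets are zero before the first round. Trimming moves an anchor by at most $r$, because its ancestor at distance $r$ survives if it exists, and otherwise the root is within distance $r$. So (i) and (ii) hold when Step 2 begins.

Consider an exchange. Since $u$ is not settled, (ii) shows that its offset is at most $2r$. Hence every marked point is at $S$-distance more than $20r$ from $x$. Also,
$$d_S(x,y)\ge d_H(u,v)-2r-8r>12r.$$
So $z$ exists and the segment $[x,z]$ has no marked point. By (i), its points have degree 2 and none is the root.

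Deleting $(x,z)$ therefore leaves two trees, one containing $x$ and the other containing $y$. The new segment joins them, and its length is at most $2r+r+8r=11r$. So $S$ is shortened by at least $r$. Degrees can change only at $x,y,z$, which become marked. An anchor in $(x,z)$ was unmarked, so its offset was at most $2r$, and it moves at most $6r$ to a marked point. This preserves (i) and (ii).

At the end of the round all offsets are at most $8r$, which is the next scale. ■

An exchange settles $u$ for the rest of the round, so a round has at most $|U|$ exchanges. Thus Phase 1 takes polynomial time.

**Lemma 3.2** *At the end of Phase 1, $c(H)\le2c(T)$ and $\sum_r r|N_r|\le13c(T)$.*

**Proof :** The skeleton starts with length $c(T)$ and never gets longer. An exchange adds at most $r$ to $c(H)$ and removes at least $r$ from $S$. This proves the first bound.

Suppose the trimmed tree in round $r$ has $\ell$ leaves other than the root. A path of length $r$ was deleted below each of them, so trimming removed length at least $\ell r$. Step 1 makes at most $2\ell+1$ marks, and each exchange makes at most three. Hence $r|N_r|$ is at most $r$ plus three times the length that $S$ loses in the round. The largest scale is less than $8c(T)$, so the scales sum to less than $10c(T)$. The second bound follows. ■

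**Theorem 3.3** *With polynomial time and polynomially many calls to the local router, we can find a subgraph $H^*$ of $G$ such that*
$$c(H^*)\le1500\,\sigma\,c(Z)\qquad\text{and}\qquad\sum_{\text{links }uv}w_{uv}\,d_{H^*}(u,v)\le1500\,\sigma\sum_{\text{links }uv}w_{uv}\,d(u,v).$$

**Proof :** Consider a link $uv$ of scale $r$ with $d_H(u,v)>22r$. Since Step 2 of round $r$ stopped, both $u$ and $v$ were settled. Each is thus within $H$-distance $44r$ of $N_r$. The moved pair has distance at most $89r$, so Phase 2 forms valid local instances. By Lemma 3.2, the output for $T$ has length at most $(2+89\cdot13\sigma)c(T)$.

A link of scale $r$ that is not passed to the router has a path of length at most $22r$. The other links of scale $r$ have weighted average path length at most $88r+89\sigma r$. Since $r<8d(u,v)$ for every link of scale $r$, the total weighted length grows by a factor of at most $8\cdot177\sigma$. Sum over the scales and the components of $Z$. ■

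### 3.2 The General Case

#### 3.2.1 Overview of the algorithm

Given a rent-or-buy solution, we would like to turn its rented parts into links and pass its bought parts to the next layer as new demands. There are two obstacles.

First, a demand may pass through many bought components. Requiring all later layers to make the same visits could greatly increase the optimum. Second, Theorem 3.3 needs a short forest that connects the links, and the union of the rented edges may be very long.

One merging procedure removes both obstacles. It at most doubles the length of an edge set. Afterwards each connected piece of a demand's solution depends on only one component of that set, and can afford to rent the others.

#### 3.2.2 Details of the algorithm

**Merging.** The procedure $\mathrm{Merge}(B;R_1,\dots,R_m)$ returns an edge set $B^+\supseteq B$. Initially $B^+=B$, and all its components are called *fresh*. For a component $C$ of some $B\cup R_i$, let
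$$\mathrm{in}(C)=c(C\cap B),\qquad\mathrm{out}(C)=c(C\setminus B).$$
Consider all these components, for all $i$, in nonincreasing order of $\mathrm{in}(C)$. Skip $C$ in either of two cases:

1. $\mathrm{out}(C)\ge\mathrm{in}(C)/3$;
2. $C$ meets exactly one component of $B^+$ that is not fresh, and the fresh components that it meets have total length less than $\mathrm{out}(C)$.

Otherwise add $C$ to $B^+$. The component of $B^+$ that now contains $C$ is no longer fresh.

At the end, let $K(C)$ be a component of $B^+$ that contains the greatest length of $C\cap B$. A component of $B$ that lies in $C$ but not in $K(C)$ is an *outer component* of $C$. It has no vertex in $K(C)$.

**Peeling a layer.** The input is an instance $I=(P_i)$, an edge set $F$ that connects all its pairs, and a rent-or-buy solution $(B,R_1,\dots,R_m)$ for $I$. We compute an instance $I'=(P'_i)$ with the same weights, edge sets $F'$ and $Z$, and a set of links $Q_i$ for each demand.

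1. Let $F'=\mathrm{Merge}(B;R_1,\dots,R_m)$. Let $D_i$ consist of $R_i$ and the outer components of all components of $B\cup R_i$. For each $\{s,t\}\in P_i$, choose an $s$–$t$ path in the component $C$ of $B\cup R_i$ that contains it. Let $s'$ and $t'$ be the first and last vertices of this path in $K(C)$. If there are none, let $s'=t'=s$.

2. Let $Z=\mathrm{Merge}(F\cup F';D_1,\dots,D_m)$. In this step, $K(C)$ and outer components refer to this second call. For each component $C$ of $F\cup F'\cup D_i$, let $C^\circ$ be the graph on the vertices of $C$ formed by $C\cap D_i$ and the outer components of $C$. Add two kinds of links to $Q_i$.
   - Add the pair of ends of each edge of each outer component.
   - For each component of $C^\circ$, walk around a spanning tree, and list the vertices that belong to $K(C)$ in order of first visit. Add each consecutive pair of this list.

3. For each $\{s,t\}\in P_i$ that is not connected in the graph $(V,Q_i)$, put $\{s',t'\}$ into $P'_i$.

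The main algorithm has three phases. Let $a=88b$ and $\gamma=a+1$.

**Phase 1.** For each $M=2^jw_{\min}<W$ with $j\ge0$, compute a $b$-approximate rent-or-buy solution for the input. Also compute the solution that buys nothing and rents a 2-approximate Steiner forest for each demand. Let $\hat g(M)$ be the least cost at $M$ among these solutions.

Set $M_0=w_{\min}$. For $k\ge1$, let $M_k$ be the first number $M$ in the sequence $2M_{k-1},4M_{k-1},\dots$ that either is at least $W$ or satisfies both
$$\hat g(M)\ge\gamma\,\hat g(M_{k-1})\qquad\text{and}\qquad\frac{\hat g(M)}{M}\le\frac12\cdot\frac{\hat g(M_{k-1})}{M_{k-1}}.\tag{1}$$
Stop at the first index $\tau\ge1$ with $M_\tau\ge W$.

**Phase 2.** Let $I_0$ be the input, and let $F_0$ be a 2-approximate Steiner forest for all its pairs. For $k=1,\dots,\tau$, peel a layer from $(I_{k-1},F_{k-1})$, obtaining $I_k$, $F_k$, $Z_k$ and link sets $Q_{i,k}$. For $k<\tau$, use a $b$-approximate rent-or-buy solution for $I_{k-1}$ at $M_k$. For $k=\tau$, use the solution that buys nothing and rents a 2-approximate Steiner forest for each demand.

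**Phase 3.** For each $k$, apply Theorem 3.3 to $Z_k$ and the links of all sets $Q_{i,k}$, where links of demand $i$ have weight $w_i$. Call the resulting subgraph $H_k$. Let $E_i$ be the union, over all $k$, of shortest $H_k$-paths for the links in $Q_{i,k}$.

#### Analysis

**Lemma 3.4** *Merge returns a set with $c(B^+)\le2c(B)$. For each component $C$ of each $B\cup R_i$, the outer components of $C$ have total length at most $3\,\mathrm{out}(C)$.*

**Proof :** Give each fresh component a credit equal to its length. When $C$ is added, pool the credits of the components it meets and pay $\mathrm{out}(C)$ from the pool. We claim that at least $\mathrm{in}(C)/3$ remains.

By induction and the processing order, each component that is not fresh has credit at least $\mathrm{in}(C)/3$. Also $\mathrm{out}(C)<\mathrm{in}(C)/3$, since $C$ was not skipped. There are three cases.

- If $C$ meets only fresh components, the pool is $\mathrm{in}(C)$.
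- If $C$ meets at least two components that are not fresh, the pool is at least $2\,\mathrm{in}(C)/3$.
- If $C$ meets exactly one, the fresh components alone can pay, since $C$ was not skipped.

The claim holds in each case. The initial credit is $c(B)$, so $c(B^+)\le2c(B)$.

If $C$ was added, it lies in one component of $B^+$. If it was skipped by the first rule, all of $C\cap B$ has length at most $3\,\mathrm{out}(C)$. If it was skipped by the second rule, one component of $B^+$ contains all of $C\cap B$ except for length less than $\mathrm{out}(C)$. Later steps only enlarge components. ■

**Lemma 3.5** *Peeling a layer has the following properties.*

*(i) The graphs $(V,P_i\cup Q_i)$ and $(V,P'_i\cup Q_i)$ have the same components.*

*(ii) $F'$ connects all pairs of $I'$, and $c(F')\le2c(B)$. If $B=\emptyset$, then $I'$ has no pairs.*

*(iii) $Z$ connects the ends of every link, and $c(Z)\le2c(F)+2c(F')$.*

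*(iv) $\sum_{uv\in Q_i}d(u,v)\le44\,c(R_i)$.*

**Proof :** Consider the path chosen for $\{s,t\}$ in Step 1. Any of its edges that belongs to $B$ and has an end outside $K(C)$ lies in an outer component. Therefore $D_i$ connects $s$ to $s'$ and $t$ to $t'$. Moreover, $F'$ connects $s'$ to $t'$.

Now turn to Step 2. The vertices $s,t$ lie in one component $X$ of $F\cup F'$, and $s',t'$ lie in one component $X'$. Both $X$ and $X'$ lie in the same component $C$ of $F\cup F'\cup D_i$. There are three cases.

- If $X$ is outer, links of the first kind connect $s$ to $t$.
- If $X\subseteq K(C)$ and $X'$ is outer, then $C^\circ$ connects $s$ to $t$ through $X'$. Both vertices lie in $K(C)$, so links of the second kind connect them.
- If $X$ and $X'$ both lie in $K(C)$, links of the second kind connect $s$ to $s'$ and $t$ to $t'$.

So whenever $\{s',t'\}$ is put into $P'_i$, the third case applies. This proves (i).

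If $B=\emptyset$, then $F'=\emptyset$ and always $s'=t'$, so the links connect $s$ to $t$ in every case. The length bounds in (ii) and (iii) follow from Lemma 3.4. A link of the first kind is an edge of $F\cup F'\subseteq Z$, and a link of the second kind has both ends in the component $K(C)$ of $Z$. This proves (ii) and (iii).

By Lemma 3.4, $c(D_i)\le4c(R_i)$, and the outer components in Step 2 have total length at most $3c(D_i)$. So the graphs $C^\circ$ have total length at most $4c(D_i)$. The links have total length at most $(3+2\cdot4)\,c(D_i)\le44\,c(R_i)$. ■

By parts (i) and (ii), $I_\tau$ has no pairs and $\bigcup_kQ_{i,k}$ connects all pairs of $P_i$. Hence Phase 3 produces a valid routing.

The function $\hat g$ is a minimum of affine functions with nonnegative coefficients. So $\hat g(M)$ is nondecreasing and $\hat g(M)/M$ is nonincreasing. Doubling $M$ at most doubles the cost of a solution, and buying is useless when $M\ge W$. It follows that
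$$g(M)\le\hat g(M)\le2b\,g(M)\qquad\text{for all }M\ge w_{\min}.\tag{2}$$
Define
$$g_k=\hat g(M_k),\qquad p_k=\frac{g_k}{M_k},\qquad L_k=\sum_iw_i\sum_{uv\in Q_{i,k}}d(u,v).$$

**Lemma 3.6** *For $1\le k\le\tau$, we have $L_k\le2a^2g_k$ and $c(Z_k)\le4a\,p_{k-1}$.*

**Proof :** By Lemma 3.5(i), a rent-or-buy solution for $I_{k-1}$ becomes one for $I_k$ if each demand also rents shortest paths for its links in layer $k$. Thus $g_{I_k}(M)\le g_{I_{k-1}}(M)+L_k$ for every $M$.

The solution used in layer $k$ is $b$-approximate at $M_k$. This also holds for $k=\tau$, since $M_\tau\ge W$. Lemma 3.5 now gives
$$M_kc(F_k)+L_k\le44b\,g_{I_{k-1}}(M_k)\le\frac a2\Big(g_k+\sum_{1\le l<k}L_l\Big).\tag{3}$$

We claim that the left side is at most $ag_k$ for $k<\tau$. By induction and (1), $\sum_{l<k}L_l\le ag_k/(\gamma-1)=g_k$, so the claim follows from (3).

For $k=\tau$ we have $\sum_{l<\tau}L_l\le2ag_{\tau-1}\le2ag_\tau$, and (3) gives $L_\tau\le2a^2g_\tau$.

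The claim also gives $c(F_k)\le ap_k$ for $1\le k<\tau$. We have $F_\tau=\emptyset$. We also have $c(F_0)\le2p_0$, because at $M_0=w_{\min}$ every edge used by a rent-or-buy solution costs at least $M_0$ per unit length. Since $p_k\le p_{k-1}$, the bound on $c(Z_k)$ follows from Lemma 3.5(iii). ■

**Lemma 3.7** *For every $M\in[w_{\min},W]$,*
$$\sum_{k=1}^{\tau}\min(g_k,\;Mp_{k-1})\le(2\gamma+4)\,\hat g(M).$$

**Proof :** Choose $j$ with $M_{j-1}\le M\le M_j$. Then $g_{j-1}\le\hat g(M)$ and $Mp_j\le\hat g(M)$. By (1), the terms with $k<j$ sum to at most $2g_{j-1}$, and those with $k>j$ sum to at most $2Mp_j$.

It remains to bound term $j$. The number $M_j/2$ violates one of the two inequalities in (1), also when it equals $M_{j-1}$. If it violates the first, then $g_j\le2\hat g(M_j/2)\le2\gamma g_{j-1}$. If it violates the second, then $p_j\ge\hat g(M_j/2)/M_j\ge p_{j-1}/4$, so $Mp_{j-1}\le4Mp_j$. In both cases term $j$ is at most $2\gamma\,\hat g(M)$. ■

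**Theorem 3.8** *There is an absolute constant $A$ such that every graph $G$ with positive edge lengths satisfies*
$$\sigma(G)\le\rho(G)\le A\,\sigma(G).$$
*Given a local router of quality $\sigma$, a simultaneously $A\sigma$-approximate routing can be found with polynomial time and polynomially many calls to the router.*

**Proof :** Let $x_{e,k}$ be the total weight of the links of layer $k$ whose paths use $e$. Then $x_e\le\sum_kx_{e,k}$. For $M\in[w_{\min},W]$,
$$\begin{aligned}
\sum_ec_e\min(x_e,M)&\le\sum_k\min\Big(\sum_ec_ex_{e,k},\;M\,c(H_k)\Big)\\
&\le1500\,\sigma\sum_k\min\big(L_k,\;M\,c(Z_k)\big)\\
&\le3000\,a^2\sigma\sum_k\min(g_k,\;Mp_{k-1}).
\end{aligned}$$
The second inequality is Theorem 3.3 and the third is Lemma 3.6. By Lemma 3.7 and (2), the last expression is $O(\sigma)\,g(M)$. Lemma 2.1 gives the simultaneous guarantee.

There are $O(1+\log(W/w_{\min}))$ layers, so the running time is polynomial. A router of quality $\sigma(G)$ always exists, though it need not be efficient. This gives the upper bound on $\rho(G)$. The lower bound is Lemma 2.3. ■

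### 3.3 Extension to Cable Catalogues

Suppose cable type $j$ has capacity $u_j$ and price $\kappa_j$ per unit length, and each edge must receive enough cables to carry its load. For $x>0$, let
$$f(x)=\min_j\Big(\kappa_j+\frac{\kappa_j}{u_j}\,x\Big),$$
and let $f(0)=0$. This is a cost function.

The cheapest set of cables for load $x$ costs at most $f(x)$, since we may use copies of one type. It costs at least $f(x)/2$: if $j$ is the type in that set with least $\kappa_j/u_j$, then the set costs at least $\kappa_j$ and at least $\kappa_jx/u_j$. So a simultaneously $\alpha$-approximate routing is $2\alpha$-approximate for every catalogue, whatever the number of cable types.

## 4 Excluded Minors and Doubling Dimension

We build local routers from random partitions. Say that $G$ is *$(\beta,\delta)$-padded* if, for every $\Delta>0$, we can sample in polynomial time a partition of $V$ with two properties. Each part has diameter at most $\Delta$ in the metric $d$. For each vertex $v$ and each $\theta\in[0,\delta]$, the ball of radius $\theta\Delta$ around $v$ lies in one part with probability at least $e^{-\beta\theta}$.

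In the bounds below we take $h\ge16$ and $\lambda\ge2$. Smaller values give absolute constants.

**Theorem 4.1 (Conroy and Filtser [8]; Filtser [11])** *There is an absolute constant $\delta>0$ such that $K_h$-minor-free graphs are $(O(\log h),\delta)$-padded, and graphs whose metric has doubling dimension $\lambda$ are $(O(\lambda),\delta)$-padded.*

**Lemma 4.2** *If $G$ is $(\beta,\delta)$-padded and $t\ge1/\delta$, then $G$ has a local router of quality $\max(4t,\,6e^{\beta/t})$. Its expected running time is $e^{\beta/t}$ times a polynomial.*

**Proof :** Let the local instance have vertex set $N$ and radius $r$. Put $q=e^{-\beta/t}$ and $Y=N$, and repeat the following until $Y$ is empty.

Sample a partition with $\Delta=tr$. Call a vertex of $Y$ *padded* if its ball of radius $r$ lies in one part. The expected fraction of padded vertices is at least $q$, so with probability at least $q/2$ the fraction is at least $q/2$. Resample until this happens.

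Within each part, join two vertices of $Y$ if their distance is at most $r$. Each component $X$ of the resulting graph has a spanning tree of length at most $r|X|$. Add this tree to $H$, with its edges replaced by shortest paths.

Choose a root of the tree, call it a *portal*, and walk around the tree from there. Whenever the walk reaches a vertex of $X$ after travelling more than $tr$ since the last portal, make that vertex a portal and add a shortest path from it to the root. Each such path has length at most $tr$, so together they are no longer than the walk, which has length at most $2r|X|$. Every vertex of $X$ is now within distance $2tr$ of the root in $H$.

Finally, delete the padded vertices from $Y$.

An iteration adds length at most $3r|Y|$ and multiplies $|Y|$ by at most $1-q/2$. Hence $c(H)\le6r|N|/q$. For $u,v\in N$ with $d(u,v)\le r$, consider the first iteration that deletes one of them. Both are in $Y$ at that time and lie in the same component $X$. So $d_H(u,v)\le4tr$. ■

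**Theorem 4.3** *In expected polynomial time we can find a simultaneously $O(\log h/\log\log h)$-approximate routing on any $K_h$-minor-free graph, and a simultaneously $O(\lambda/\log\lambda)$-approximate routing on any graph of doubling dimension $\lambda$. On planar graphs the factor is an absolute constant.*

**Proof :** We may assume $\beta\ge3$. Take $t=\lceil\max(1/\delta,\;2\beta/\ln\beta)\rceil$ in Lemma 4.2. Then $e^{\beta/t}\le\sqrt\beta$, and the router has quality $O(\beta/\log\beta)$. Apply Theorems 4.1 and 3.8. ■

Together with the hardness result of Andrews [3], and under its complexity assumption, this shows that a minor-closed class admits a constant-factor approximation exactly when it is not the class of all graphs. For simultaneous approximation the dependence on $h$ is optimal, with no complexity assumption.

**Theorem 4.4** *If the largest clique minor of a connected graph $G$ is $K_h$, then the supremum of $\rho(G)$ over all positive edge lengths is $\Theta(\log h/\log\log h)$. The supremum of $\rho$ over graphs of doubling dimension at most $\lambda$ is $\Theta(\lambda/\log\lambda)$.*

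**Proof :** The upper bounds are Theorem 4.3. For the lower bound we may assume that $h$ is large. Let $D$ be the largest integer with $4D^D\le h$, so $D=\Theta(\log h/\log\log h)$. By the theorem of Erdős and Sachs [9], there is a $D$-regular graph $\Gamma$ of girth at least $D$ with $\nu\le h$ vertices. It is a minor of $G$.

Give length $1/n$ to the edges inside the branch sets of this minor. For each edge of $\Gamma$, give length 1 to one edge between the corresponding branch sets. Give length $D$ to all other edges. Let $N$ contain one vertex from each branch set. The $\nu D/2$ edges of $\Gamma$ define a local instance on $N$, with unit weights and radius 2.

Suppose $H$ has quality $\sigma\le D/8$. Then $c(H)\le\nu D/4$, so $H$ omits at least half of the edges of length 1. If the edge of a pair is omitted, any path for that pair in $H$ uses an edge of length $D$, or at least $D-1$ edges of length 1. The average path length is thus at least $(D-1)/2>2\sigma$, a contradiction. Hence $\rho(G)\ge\sigma(G)\ge D/8$.

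For doubling dimension, apply this to $G=K_h$ with $h=\lfloor2^\lambda\rfloor$. Every metric on $h$ points has doubling dimension at most $\log_2h$. ■

## 5 Hardness on Series-Parallel Graphs

Steiner forest has an approximation scheme on planar graphs and is polynomially solvable on series-parallel graphs [5]. Neither result extends to buy-at-bulk, unless P = NP.

**Theorem 5.1** *Let $f(0)=0$ and $f(x)=6+x$ for $x>0$. Buy-at-bulk with cost function $f$ is APX-hard on graphs of treewidth 2, with unit lengths and demands that are single pairs of unit weight.*

**Proof :** We reduce from Max-Cut on cubic graphs, which is APX-hard [2]. Let the cubic graph have $\nu$ vertices.

Start with a triangle on three *hubs* $0,1,2$. A *terminal of type $j$* is a new vertex adjacent to hubs $j$ and $j+1 \pmod 3$. Every graph built this way has treewidth 2. Create a terminal of type 0 for each vertex of the cubic graph. For each ordered pair $(u,v)$ of adjacent vertices, create a terminal $p$ of type 1, a terminal $q$ of type 2, and the three demands $\{u,p\}$, $\{p,q\}$, $\{q,v\}$. There are $7\nu$ terminals and $9\nu$ demands, and each terminal is in at most six demands.

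A *labelling* assigns each terminal one of its two hubs. The labels of the type 0 terminals define a cut; let $\kappa$ be its size. Call a demand *happy* if its ends have the same label. In the triple for $(u,v)$, the demand $\{p,q\}$ cannot be happy together with either of the others. So the best labels for $p$ and $q$ make two demands happy if $u$ has label 1 and $v$ has label 0, and one demand happy otherwise. Given the cut, the maximum number of happy demands is therefore $3\nu+\kappa$.

Given such a best labelling, use the triangle and the edge from each terminal to its label. Happy demands use two edges and the others use three. The cost is at most
$$6(7\nu+3)+27\nu-(3\nu+\kappa)=66\nu+18-\kappa.$$

Conversely, take any routing, and let $z$ be the number of terminals with both edges in use. Label each terminal by the hub of one of its used edges, and let $\kappa$ be the size of the resulting cut. A demand that uses only two edges is happy or contains one of these $z$ terminals. So the routing costs at least
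$$6(7\nu+z)+27\nu-(3\nu+\kappa+6z)=66\nu-\kappa.$$

Thus a $(1+\epsilon)$-approximate routing gives a cut within an additive $18+\epsilon(66\nu+18)$ of the maximum. The maximum cut has size at least $3\nu/4$, and instances of bounded size can be solved exactly. The theorem follows. ■

Table 5.1 collects the bounds on simultaneous approximation.

| Graphs | Best simultaneous factor | Algorithm |
|---|---|---|
| Planar | $\Theta(1)$ | expected polynomial time |
| Largest clique minor $K_h$, worst lengths | $\Theta(\log h/\log\log h)$ | expected polynomial time |
| Doubling dimension $\lambda$, worst case | $\Theta(\lambda/\log\lambda)$ | expected polynomial time |
| Any $G$ with given lengths | $\Theta(\sigma(G))$ | needs a local router of quality $O(\sigma(G))$ |

Table 5.1: Simultaneous approximation for all concave cost functions.
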